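# A DISTRIBUTION-FREE PROXIMITY THEOREM FOR SAMPLED CHANCE-CONSTRAINED PROBLEMS, WITH A GLOBAL ALGORITHM FOR SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximity theorem is proved for the problems that arise when a chance constraint is replaced by $N$ independent scenarios, of which $M$ must be satisfied. Call a point $h$-optimal if it satisfies at least $M-h$ scenarios and has a lower objective value than every point satisfying at least $M+h$. With probability at least $1-\delta$, any two $h$-optimal points disagree on $O(\Lambda^5(h+\Lambda)^2/\delta^4)$ scenarios. Here $\Lambda$ is a logarithmic count of scenario patterns; it is $O(n\log N)$ when each scenario has a fixed number of polynomial constraints of fixed degree in $n$ variables. Nothing is assumed about the distribution, the objective, or the deterministic constraints, and the exponent of $h$ is best possible. The theorem leads to an algorithm that finds an exact global minimizer with high probability when the noise is smooth and nondegenerate. For a fixed polynomial problem on a compact set, with bounded random coefficients and an independent nondegenerate Gaussian right-hand side, $O(N^{1+\epsilon})$ arithmetic operations suffice for every $\epsilon>0$. No convexity, uniqueness, constraint qualification, or growth condition is needed.

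**Key words.** chance constraints, cardinality constraints, sample average approximation, proximity, global optimization, average-case complexity

**AMS subject classifications.** 90C15, 90C26, 90C60

## 1. Introduction.

The subject of this paper is the distance between a good solution and a best solution of a sampled chance-constrained problem. We show that random sampling alone forces the two to satisfy nearly the same scenarios, and we use this fact to compute global minimizers of nonconvex instances.

Given $X\subseteq\mathbb R^n$, an objective $f:X\to\mathbb R$, a random variable $\Xi$, and a constraint function $c$ with values in $\mathbb R^m$, consider

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad \mathbb P[c(x,\Xi)\le0]\ge1-\alpha. \tag{CCP}$$

Drawing independent copies $\xi_1,\dots,\xi_N$ of $\Xi$ gives the sample average approximation [16]

$$\min_{x\in X}\ f(x)\quad\text{s.t.}\quad |\{i: c(x,\xi_i)\le0\}|\ge M, \tag{P}$$

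where the integer $M$ is usually close to $(1-\alpha)N$.

Problem (P) is NP-hard even for linear data [17], and exact methods usually rely on integer programming [15, 17]. In fixed dimension, geometric algorithms for (P) and its relatives in robust regression have running time bounds $N^{\Theta(n)}$ when a constant fraction of the scenarios may be violated [7, 18, 19]. For worst-case data this order is unavoidable under the exponential time hypothesis [8]. The average complexity of global methods for related estimation problems is raised as an open issue in [13].

Local methods are the alternative. Curtis, Wächter, and Zavala [6] freeze the status of most scenarios in each iteration and optimize over a small critical set. They point out that (P) has a jagged feasible region with many poor local minimizers. Yet in their experiments, reopening about a tenth of the scenarios does essentially as well as reopening all of them. Their convergence theory, like that of later local methods [5, 14, 21, 22], concerns stationary points. It leaves open the premise behind a small critical set: *is a good selection of scenarios close to the best one?*

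For arbitrary data the answer is no, since a symmetric instance can have two minimizers that violate disjoint sets of scenarios. Uniform convergence does not help, because (CCP) may itself have many distant minimizers. Our main result, Theorem 2, is that the answer is yes for sampled data, whatever the distribution. With probability at least $1-\delta$, all points that are optimal up to a slack of $h$ scenarios agree on all but

$$O\big(\Lambda^5(h+\Lambda)^2/\delta^4\big)$$

scenarios. The parameter $\Lambda$, defined in §2, is $O(n\log(mqN))$ for polynomial constraints of degree $q$. The bound is then polynomial in the dimension and only polylogarithmic in $N$. It is informative when $h$ is below the sampling error $\sqrt N$ by a factor polynomial in $\Lambda/\delta$.

Our second result, Theorem 7, turns proximity into an algorithm. Suppose that $n$ is fixed, that the probability in (CCP) has $s$ continuous derivatives, and that the scenarios satisfy Lipschitz, density, and nondegeneracy conditions. With high probability, (P) is then solved exactly using about $N^{n/(2s)}$ subproblems, each involving $O(\log N)$ scenarios at most. The objective can be any lower semicontinuous function on any compact set. For polynomial problems with bounded coefficients and a Gaussian right-hand side, the total cost is $O(N^{1+\epsilon})$ (Corollary 8), so the dimension leaves the exponent of $N$. The algorithm prunes with bounds that are valid only with high probability. We show that branch-and-bound with scenario-wise convex relaxations needs about $N^{(n-1)/3}$ leaves under the same assumptions, when the objective is linear and the minimizer is interior to $X$ (Theorem 12).

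The closest predecessor of Theorem 2 that we know is due to Caponnetto and Rakhlin [4]. For unconstrained empirical risk minimization over a Donsker class, they show that a slack of $o(\sqrt N)$ gives a diameter of $o(N)$, in our units. They obtain a power rate under additional entropy and strong approximation assumptions. Their losses may be real-valued, whereas ours are indicators. For indicator losses, Theorem 2 gives the sharp exponent, holds for every $N$ and every distribution, and allows the empirical count to appear in a constraint. Cube-root asymptotics [12] also locate empirical optimizers, but they need a unique population optimizer with a nondegenerate Hessian.

Several ideas in the proofs have earlier counterparts. That randomness separates a winner from its rivals is the theme of the isolation lemma [20] and of winner-gap estimates [2], where individual coefficients are perturbed independently. Lemma 1 is a weighted relative of teaching sets [9], and the accounting in Lemma 4 resembles Kane's sensitivity argument [11]. Pruning with confidence bounds is used by Grill, Valko, and Munos [10] to optimize a one-dimensional Brownian path.

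We set up notation and prove a deterministic lemma in §2. The algorithm is described in §3. The three theorems are proved in §4, and §5 discusses their limits.

## 2. Scenario Selection Framework.

Let $P$ be the law of $\Xi$, let $A_x:=\{\xi:c(x,\xi)\le0\}$, and let $N\ge3$. The *selection* of $x$ is $\mathcal S(x):=\{i:\xi_i\in A_x\}$. We write

$$H(x):=|\mathcal S(x)|,\qquad d_N(x,y):=|\mathcal S(x)\triangle\mathcal S(y)|,\qquad d(x,y):=N\,P(A_x\triangle A_y).$$

For an integer $h\ge1$, the set of *$h$-optimal* points is

$$\mathcal X(h):=\{x\in X:\ H(x)\ge M-h,\ \text{ and } H(y)<M+h\text{ for all }y\in X\text{ with }f(y)\le f(x)\}.$$

If $\mathcal X(h)$ contains one feasible point of (P), then it contains every global minimizer. We also treat probability maximization, for which the corresponding set is

$$\mathcal Y(h):=\{x\in X:\ H(x)\ge\max_{y\in X}H(y)-h\}.$$

When $A_x$ is the set of examples that a classifier $x$ labels correctly, $\mathcal Y(h)$ consists of approximate empirical risk minimizers. We take the measurability of events involving these sets for granted. It is automatic when $X$ is finite or the data are semialgebraic.

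Let $\Pi$ be the largest number of distinct selections that the points of $X$ can induce on a list of $N^2$ scenarios, and put

$$\Lambda:=\max\{\ln\Pi,\ \ln N\}.$$

One has $\Pi\le|X|$, and $\Pi\le(N^2+1)^v$ if the sets $A_x$ have Vapnik–Chervonenkis dimension $v$. Also, $k$ polynomials of degree at most $q$ in $n$ variables realize $(O(qk))^n$ sign patterns [1]. Hence $\Lambda=O(n\log(mqN))$ for polynomial constraints and any $X$, including sets with integrality restrictions.

We use two standard inequalities [3]. If $Z$ is a sum of independent variables with values in $[0,b]$ and $\mathbb EZ\le\mu$, then

$$\mathbb P[|Z-\mathbb EZ|>t]\le2\exp\Big(-\frac{t^2}{2b\mu+2bt/3}\Big). \tag{1}$$

If $Z$ is binomial, then

$$\mathbb P[Z\le\tfrac12\mathbb EZ]\le\exp(-\mathbb EZ/8). \tag{2}$$

Our plan is to alter the sample slightly in favor of the optimal point $x$, so that its rivals fall behind. Ideally, one diffuse measure would put substantial mass on $A_x\triangle A_y$ for every distant $y$. This is impossible in general, because many of these sets may be disjoint. The next lemma provides a substitute: the distant points that the measure misses have lower rank, for a rank function with a small range.

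**Lemma 1.** *Let $\{A_x\}_{x\in T}$ be a finite family of events, let $\Lambda\ge\max\{1,\ln|T|\}$, and let $D>0$. There are a function $R:T\to[0,\Lambda]$ and measures $\nu_x$, each of total mass at most one and with $d\nu_x/dP\le N/D$, such that*

$$R(y)\le R(x)+20\Lambda\,\nu_x(A_x\triangle A_y)-\mathbf 1\{d(x,y)\ge D\}\quad\text{for all }x,y\in T. \tag{3}$$

*Proof.* A *test* is a measure $\pi_{uv}:=2P(\,\cdot\mid A_u\triangle A_v)$, where $u,v\in T$ and $d(u,v)\ge D$. It has mass $2$ and density at most $2N/D$. Define

$$R(x):=\min\Big\{\frac k{10}+\ln\sum_{z\in T}e^{-\mu(A_x\triangle A_z)}\Big\}, \tag{4}$$

where the minimum is over lists of $k\ge0$ tests, with repetitions allowed, and $\mu$ is the sum of the list. The term $z=x$ makes the logarithm nonnegative, and the empty list gives $\ln|T|$. Hence $R(x)\in[0,\Lambda]$, and the minimum is attained by a list with $k\le10\Lambda$. Let $\mu_x$ be its sum. Then $\nu_x:=\mu_x/(20\Lambda)$ has the required mass and density.

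For all $y$ and $z$,

$$\mu_x(A_y\triangle A_z)\ge\mu_x(A_x\triangle A_z)-\mu_x(A_x\triangle A_y). \tag{5}$$

Using the list of $x$ in the definition of $R(y)$ therefore proves (3) when $d(x,y)<D$.

Now let $d(x,y)\ge D$, and put $t_z:=\pi_{xy}(A_x\triangle A_z)\in[0,2]$. Each element of $A_x\triangle A_y$ lies in exactly one of $A_x\triangle A_z$ and $A_y\triangle A_z$, so $\pi_{xy}(A_y\triangle A_z)=2-t_z$. Let $\langle\cdot\rangle$ denote the average over $z$ with weights proportional to $e^{-\mu_x(A_x\triangle A_z)}$. Appending $\pi_{xy}$ to the list of $x$ cannot improve (4), so $\langle e^{-t_z}\rangle\ge e^{-1/10}$. By convexity, $e^{-t}+e^{t-2}\le1+e^{-2}$ on $[0,2]$. Thus

$$\langle e^{t_z-2}\rangle\le1+e^{-2}-e^{-1/10}<\tfrac14.$$

Using the extended list for $y$, together with (5), gives

$$R(y)\le R(x)+\mu_x(A_x\triangle A_y)+\tfrac1{10}-\ln4,$$

which implies (3). ∎

## 3. Algorithm Description.

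In this section $X$ is a compact subset of $B:=[0,1]^n$, the function $f$ is lower semicontinuous, and $\|\cdot\|$ is the $\ell_\infty$-norm. Let $g(x,\xi):=\max_jc_j(x,\xi)$, and suppose that $g(\cdot,\xi)$ is $1$-Lipschitz on $B$. Any scenario with Lipschitz constraints can be rescaled to achieve this.

The algorithm works on dyadic cubes. For a cube $Q$ with center $z$ and side $r$, define the critical set, in the spirit of [6], by

$$\mathcal C(Q):=\{i:-r/2<g(z,\xi_i)\le r/2\}.$$

Every other scenario has constant status on $Q$. If $n_Q$ counts those with $g(z,\xi_i)\le-r/2$, then

$$H(x)=n_Q+|\{i\in\mathcal C(Q):g(x,\xi_i)\le0\}|\quad\text{for }x\in Q. \tag{6}$$

The critical set of each of the $2^n$ children of $Q$ is contained in $\mathcal C(Q)$, so only $\mathcal C(Q)$ must be scanned when $Q$ is split.

Fix an integer $s\ge2$. Let $q_Q$ be the polynomial of degree less than $s$ that interpolates $H$ at the points $z_0+rj/(s-1)$, where $z_0$ is the lowest corner of $Q$, $j\in\mathbb Z_+^n$, and $\sum_lj_l\le s-1$. These values are computed from (6). Given a tolerance $h$, we solve the two subproblems

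$$f^{\pm}(Q):=\min\{f(x):x\in X\cap Q,\ q_Q(x)\ge M\pm h\}, \tag{7}$$

with $\min\emptyset=+\infty$. They involve no scenarios. All subproblems are solved to global optimality.

---

**Algorithm 1** Global algorithm for problem (P)

**Require:** model order $s\ge2$.

1. Set $J\leftarrow\lceil\log_2N\rceil$, $\mathcal Q_0\leftarrow\{B\}$, and the incumbent value $U\leftarrow+\infty$.
2. **for** $k=0,\dots,J$ **do**
   - Set $r_k\leftarrow2^{-k}$ and $h_k\leftarrow\lceil(Nr_k^s+\sqrt{Nr_k})\ln^2N\rceil$.
   - For each $Q\in\mathcal Q_k$, compute $\mathcal C(Q)$, $n_Q$, and $q_Q$, and solve (7) with $h=h_k$. If $f^+(Q)<U$, set $U\leftarrow f^+(Q)$ and store the minimizer as the incumbent.
   - After all cubes have been processed, *retain* those with $f^-(Q)<U$. If $k<J$, let $\mathcal Q_{k+1}$ consist of their children.
3. For each cube $Q$ retained at level $J$, solve (P) over $X\cap Q$ using (6), and update the incumbent.
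4. Return the incumbent, or report infeasibility if there is none.

---

The tolerance contains the square root of the typical size $Nr_k$ of a critical set, whereas the proximity bound is quadratic in the tolerance. These exponents cancel, which is why few small cubes are retained.

## 4. Analysis.

We prove the proximity theorem in §4.1, using none of the assumptions of §3. We analyze Algorithm 1 in §4.2 and compare it with conventional branch-and-bound in §4.3.

### 4.1. Proximity.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For any $X$, $f$, $c$, and $P$, any integers $N\ge3$, $M$, and $h\ge1$, and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$d_N(x,y)\le C\,\frac{\Lambda^5(h+\Lambda)^2}{\delta^4}\quad\text{for all }x,y\in\mathcal X(h).$$

*The same statement holds with $\mathcal Y(h)$ in place of $\mathcal X(h)$.*

**Remark 3.** The exponent of $h$ cannot be lowered. Let $h=\lfloor N^{1/4}\rfloor$, $D_0=\lfloor h^2/(12\ln N)\rfloor$, and $M=N-D_0$. Let $X$ consist of two points whose violation events are disjoint and have probability $D_0/N$ each, so that $\Lambda=\ln N$. By (1), with probability tending to one, both points satisfy $|H-M|<h$. They then lie in $\mathcal X(h)\cap\mathcal Y(2h)$ and disagree on at least $2(D_0-h)=\Omega(h^2/\ln N)$ scenarios.

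The theorem follows from two lemmas about a finite model. Let $T$ be a nonempty finite set with a total order $\prec$, events $A_x$, and integer offsets $b_x$. For a sample $w=(\xi_1,\dots,\xi_N)$, put

$$H(x;w):=b_x+|\{i:\xi_i\in A_x\}|.$$

In this model $\Lambda$ is any number with $\Lambda\ge\max\{\ln|T|,\ln N\}$. Define

$$\theta:=\frac{\delta}{80\Lambda},\quad a:=\Big\lceil\frac{96(h+\Lambda)}\theta\Big\rceil,\quad\zeta:=\frac\delta{20\Lambda},\quad\varepsilon:=\frac\zeta{10a},\quad D:=\frac{24\Lambda}{\varepsilon^2}. \tag{8}$$

Then $D=O(\Lambda^5(h+\Lambda)^2/\delta^4)$, $a\varepsilon\le1/200$, and $\varepsilon\le\theta/4$. In both lemmas we assume that

$$D\le N\,P(A_x)\le N-D\quad\text{for all }x\in T. \tag{9}$$

In particular, $\varepsilon^2\ge24/N$. Let $R$ and $\nu_x$ be given by Lemma 1.

For $S\subseteq T$ and an integer $\ell$, the *winner* $\sigma_S(\ell;w)$ is the first $x\in S$ with $H(x;w)\ge\ell$. If there is no such point, the winner is the symbol $\partial$. The first lemma pushes the winner ahead of its rivals while hardly changing the law of the sample.

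**Lemma 4.** *Let $S\subseteq T$, $\ell\in\mathbb Z$, and $k\in\{0,\dots,a\}$. There are random samples $w$ and $w'$, with $w$ of law $P^N$, and an event $E$ such that the following hold, where $x:=\sigma_S(\ell;w)$.*

*(i) On $E$, one has $\sigma_S(\ell+k;w')=x$, and $w'=w$ if $x=\partial$.*

*(ii) On $E$, if $k=a$ and $x\ne\partial$, then $H(y;w')\le H(y;w)+a-2h$ for every $y\in T$ with $\nu_x(A_x\triangle A_y)\ge\theta$.*

*(iii) If $F$ and $F'$ are measurable sets of samples such that, on $E$, $w\in F$ implies $w'\in F'$, then $P^N(F)\le P^N(F')+\zeta$.*

*Proof.* For $x\in T$, define

$$v_x:=\mathbf 1_{A_x}\Big(\frac{d\nu_x}{dP}+\frac{1-\nu_x(A_x)}{P(A_x)}\Big),\qquad u_x:=\mathbf 1_{A_x^c}\Big(\frac{d\nu_x}{dP}+\frac{1-\nu_x(A_x^c)}{P(A_x^c)}\Big).$$

These are probability densities with respect to $P$, and by (9) they are at most $2N/D$. Let $G$ be the set of samples on which the empirical means of $v_x$, $u_x$, and $u_x\mathbf 1_{A_y}$ are within $\varepsilon$ of their expectations for all $x,y\in T$. By (1),

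$$P^N(G^c)\le6|T|^2e^{-D\varepsilon^2/6}\le6/N^2. \tag{10}$$

We define a Markov chain with $w_0=w$, which is killed as soon as it is outside $G$. Given $w_t=(\xi_1,\dots,\xi_N)\in G$, let $x=\sigma_S(\ell+t;w_t)$. If $x=\partial$, put $w_{t+1}=w_t$. Otherwise, choose an index $i$ with probability proportional to $u_x(\xi_i)$, and replace $\xi_i$ by an independent draw from $v_xP$. Set $w':=w_k$ if the chain survives through time $k$, and define $w'$ arbitrarily otherwise.

A replacement raises the count of $x$ by exactly one and every other count by at most one. Therefore

$$\sigma_S(\ell+t+1;w_{t+1})=\sigma_S(\ell+t;w_t), \tag{11}$$

and (i) holds whenever the chain survives.

Identity (11) also shows that the favored point can be recovered from the new sample, which controls the law of that sample. Suppose that the surviving part of the law of $w_t$ has density at most $\beta$ with respect to $P^N$. Consider the density of $w_{t+1}$, before killing, at a sample $\tilde w=(\tilde\xi_1,\dots,\tilde\xi_N)$, and let $x=\sigma_S(\ell+t+1;\tilde w)$. If $x=\partial$, then $\tilde w$ is reached only by standing still, so the density is at most $\beta$. Otherwise, $\tilde w$ is reached only by a replacement in favor of this particular $x$. Summing over the replaced index and integrating over the removed scenario bounds the density by

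$$\beta\sum_{i=1}^Nv_x(\tilde\xi_i)\int\frac{u_x(\xi)}{(1-\varepsilon)N}\,P(d\xi)=\frac{\beta}{(1-\varepsilon)N}\sum_{i=1}^Nv_x(\tilde\xi_i).$$

This is at most $(1+4\varepsilon)\beta$ on $G$, and at most $4N\beta$ everywhere.

By induction, the surviving law at each time $t\le a$ has density at most $(1+4\varepsilon)^a\le1+8a\varepsilon\le2$. By (10), the probability of being killed by time $a$ is at most

$$6/N^2+48a/N\le3a\varepsilon^2\le a\varepsilon.$$

For (ii), condition on $w$, suppose that $x\neq\partial$, and fix $y$ with $\nu_x(A_x\triangle A_y)\ge\theta$. Say that $y$ *lags* in a step if its count does not increase. If $\nu_x(A_x\setminus A_y)\ge\theta/2$, the inserted scenario is outside $A_y$ with probability at least $\theta/2$. Otherwise $\nu_x(A_y\setminus A_x)\ge\theta/2$, and the definition of $G$ shows that the removed scenario is in $A_y$ with probability at least $(\theta/2-\varepsilon)/(1+\varepsilon)\ge\theta/6$. In either case $y$ lags with conditional probability at least $\theta/6$.

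Count all steps after killing as lags. The number of lags in $a$ steps then stochastically dominates a binomial variable with mean $a\theta/6\ge16(h+\Lambda)$. By (2), it is at least $2h$ except with probability $e^{-2\Lambda}$. The total exceptional probability over all such $y$ is at most $e^{-\Lambda}\le1/N\le\varepsilon$.

Let $E$ be the event that the chain survives through time $k$ and, if $k=a$, that none of these exceptions occurs. Then (i) and (ii) hold, and $\mathbb P[E^c]\le2a\varepsilon$. For $F$ and $F'$ as in (iii),

$$P^N(F)\le2a\varepsilon+(1+8a\varepsilon)P^N(F')\le P^N(F')+\zeta.\qquad∎$$

We next combine this construction with the rank function. Define

$$\mathcal Z(w):=\{y\in T:\ H(y;w)\ge M-h,\ \text{ and }H(z;w)<M+h\text{ for all }z\prec y\}.$$

**Lemma 5.** *With probability at least $1-\delta$, all $y,z\in\mathcal Z$ satisfy $d(y,z)<2D$.*

*Proof.* Let $\bar x(w):=\sigma_T(M+h;w)$. If $\bar x\ne\partial$, then $\bar x$ is the last element of $\mathcal Z$. Put $\eta:=20\Lambda\theta=\delta/4$.

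*Step 1.* We claim that, with probability at least $1-\zeta$,

$$\mathcal Z=\emptyset,\quad\text{or}\quad\bar x\ne\partial\ \text{ and }\ \nu_{\bar x}(A_{\bar x}\triangle A_y)<\theta\ \text{ for all }y\in\mathcal Z. \tag{12}$$

Apply Lemma 4 with $S=T$, $k=a$, and $\ell=M+h-a\le M-h$, and work on $E$. If $x=\partial$, then all counts in $w'=w$ are below $\ell$, so $\mathcal Z(w')=\emptyset$. Otherwise $\bar x(w')=x$. Every $y\prec x$ has $H(y;w)<\ell$, so $\nu_x(A_x\triangle A_y)\ge\theta$ implies $H(y;w')<\ell+a-2h=M-h$. Hence $w'$ satisfies (12). Part (iii), with $F$ the set of all samples, proves the claim.

*Step 2.* Put $R(\partial):=\Lambda+1$. Let $R_{\min}$ be the minimum of $R$ over $\mathcal Z$, or $\Lambda+1$ if $\mathcal Z$ is empty. Then $R_{\min}\le R(\bar x)$ for every sample. We claim that

$$\mathbb P[R_{\min}\le\lambda]\le\mathbb P[R(\bar x)\le\lambda+\eta]+2\zeta\quad\text{for all }\lambda<\Lambda+1. \tag{13}$$

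Apply Lemma 4 with $S=\{y\in T:R(y)\le\lambda\}$, $k=a$, and $\ell=M-h$. Suppose that $E$ occurs and that $\mathcal Z(w)$ contains a point $y\in S$. Then $x\neq\partial$ and $x\preceq y$, so every point of $T$ preceding $x$ has count below $M+h$ in $w$.

Since $H(x;w')\ge\ell+a$, the point $z:=\sigma_T(\ell+a;w')$ belongs to $T$ and satisfies $z\preceq x$. If $\nu_x(A_x\triangle A_z)\ge\theta$, then $z\prec x$, and (ii) gives $H(z;w')<M+h+a-2h=\ell+a$, a contradiction. Hence (3) yields $R(z)\le\lambda+\eta$. By (iii),

$$\mathbb P[R_{\min}\le\lambda]\le\mathbb P[R(\sigma_T(M-h+a))\le\lambda+\eta]+\zeta.$$

Now apply Lemma 4 with $S=T$, $\ell=M+h$, and $k=a-2h$. Parts (i) and (iii), used for a set of winners and for its complement, show that the laws of $\bar x$ and $\sigma_T(M-h+a)$ are within $\zeta$ in total variation. This proves (13).

*Step 3.* Integrating (13) gives

$$\mathbb E[R(\bar x)-R_{\min}]=\int_0^{\Lambda+1}\big(\mathbb P[R_{\min}\le\lambda]-\mathbb P[R(\bar x)\le\lambda]\big)\,d\lambda\le\eta+2\zeta(\Lambda+1).$$

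Suppose that (12) holds and that some $y\in\mathcal Z$ has $d(\bar x,y)\ge D$. Then (3) gives $R(\bar x)-R_{\min}\ge1-\eta\ge1/2$. By Markov's inequality, the probability that this happens or that (12) fails is at most

$$2\eta+4\zeta(\Lambda+1)+\zeta\le\delta/2+9\Lambda\zeta<\delta.$$

On the remaining event, $\mathcal Z$ is empty or all its points are at distance less than $D$ from $\bar x$. ∎

It remains to reduce the general problem to the finite model.

*Proof (of Theorem 2).* Draw a pool of $N^2$ independent scenarios, and then draw $N$ indices from the pool uniformly with replacement. With probability at least $1/2$ no index repeats, and conditionally on this event the sample has law $P^N$. It therefore suffices to bound the failure probability by $\delta/2$ for each fixed pool. From now on, $P$ is the uniform measure on the pool.

Group the points of $X$ by their selections on the pool. This gives a set $T$ of at most $e^\Lambda$ classes. Order the classes by the infimum of $f$ over each class. Among classes with equal infima, put those that attain the infimum first. Whenever one class precedes another, every point $x$ of the later class is matched by a point $y$ of the earlier class with $f(y)\le f(x)$. Consequently, with zero offsets, the class of every point of $\mathcal X(h)$ lies in $\mathcal Z$.

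Define $D$ by (8) with $3\Lambda$ and $\delta/4$ in place of $\Lambda$ and $\delta$. Then $D\ge h$ and $D\ge10^5\Lambda/\delta$. By (1), (2), and a union bound, with probability at least $1-\delta/4$ the number $Z_A$ of sample points in $A$ satisfies

$$Z_A\le2NP(A)+D\quad\text{and}\quad NP(A)\le2Z_A+D \tag{14}$$

for all sets $A$ of the form $A_x$, $A_x^c$, or $A_x\triangle A_y$. The deductions below are made on this event.

Consider $\mathcal X(h)$, whose points satisfy $M-h\le H<M+h$. If $M\le4D$ or $M\ge N-4D$, then its diameter in $d_N$ is at most $10D$. Otherwise, a class violating (9) has $H<3D<M-h$ or $H>N-3D>M+h$, so it does not meet $\mathcal X(h)$. Delete these classes, which are determined by the pool. This removes no other class from $\mathcal Z$. If any class remains, Lemma 5 and (14) bound the diameter by $5D$, except with a further probability $\delta/4$.

For $\mathcal Y(h)$, let $\mu^*:=\max_xNP(A_x)$ and $H^*:=\max_xH(x)$. If $\mu^*>N-D$, then every point of $\mathcal Y(h)$ violates at most $4D$ scenarios. If $\mu^*\le9D$, then every point satisfies at most $19D$ scenarios. In both cases the diameter is at most $38D$. Otherwise $H^*>4D$, and the classes violating (9) have $H<3D<H^*-h$, so they may be deleted.

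Apply Lemma 5 to the pairs $(x,j)$, where $x$ is a remaining class and $j\in\{0,\dots,N\}$. Give $(x,j)$ the event $A_x$ and the offset $j$, order the pairs by $j$ first, and take $M=N$. There are at most $e^{3\Lambda}$ pairs. If $H(x)\ge H^*-h$, then $(x,N-H^*)\in\mathcal Z$, because its count is at least $N-h$ and all earlier counts are at most $N$. The diameter is again at most $5D$, except with a further probability $\delta/4$. ∎

### 4.2. Global solution.

We return to the setting of §3.

**Assumption 6.** *The set $X\subseteq B$ is compact, $f$ is lower semicontinuous, and there are $K,\kappa>0$ such that the following hold.*

*(a) Each $g(\cdot,\xi)$ is $1$-Lipschitz on $B$, and $\mathbb P[|g(x,\Xi)|\le t]\le Kt$ for all $x\in B$ and $t>0$.*

*(b) The function $p(x):=P(A_x)$ has $s\ge2$ continuous derivatives on $B$.*

*(c) $P(A_x\triangle A_y)\ge\kappa\|x-y\|$ for all $x,y\in X$.*

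Conditions (a)–(c) concern only the scenarios. They allow (CCP) to be infeasible, to be degenerate, or to have a continuum of minimizers. From now on, $C$ denotes a constant that may change from line to line. It and the meaning of "sufficiently large" depend only on $n$, $s$, $K$, $\kappa$, and a bound on the derivatives of $p$.

**Theorem 7.** *Let Assumption 6 hold, let $N$ be sufficiently large, and let $\delta\in(0,1)$.*

*(i) With probability at least $1-1/N$, Algorithm 1 returns a global minimizer of (P) or correctly reports infeasibility, and every subproblem in its Step 3 has at most $C\ln N$ critical scenarios.*

*(ii) With probability at least $1-\delta-1/N$, in addition, the numbers of subproblems and of evaluations of $g$ are at most*

$$C\,N^{\frac n{2s}}\Big(\frac{\ln N}\delta\Big)^{15n}\qquad\text{and}\qquad C\,N^{1+\frac{n-1}{2s}}\Big(\frac{\ln N}\delta\Big)^{15n},$$

*respectively.*

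For polynomial problems, the cost of the subproblems can be included, and condition (c) can be arranged by a change of variables.

**Corollary 8.** *Fix a compact semialgebraic set $X\subset\mathbb R^n$, a polynomial $f$, and constraints*

$$c_j(x,\Xi)=\gamma_j^T\Phi(x)-b_j,\qquad j=1,\dots,m,$$

*where $\Phi$ is a vector of monomials. Let $\gamma=(\gamma_1,\dots,\gamma_m)$ have any fixed distribution with bounded support, and let $b$ be an independent Gaussian vector with a fixed nondegenerate law. For every $\epsilon>0$, there are $\epsilon'>0$ and an algorithm that solves (P) exactly, for any given $M$, with probability $1-O(N^{-\epsilon'})$, using $O(N^{1+\epsilon})$ arithmetic operations and comparisons.*

The proofs use three lemmas. The first collects uniform estimates, in which $e(r):=\sqrt{Nr\ln N}+\ln N$.

**Lemma 9.** *For sufficiently large $N$, there is an event $\mathcal E$ of probability at least $1-1/N$ on which*

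$$|\{i:|g(x,\xi_i)|\le t\}|\le C(Nt+\ln N)\quad\text{for all }x\in B,\ t>0, \tag{15}$$

$$|H(x)-H(y)-N(p(x)-p(y))|\le Ce(\|x-y\|)\quad\text{for all }x,y\in B, \tag{16}$$

$$d_N(x,y)\ge\tfrac12\kappa N\|x-y\|-C\ln N\quad\text{for all }x,y\in X, \tag{17}$$

*and $|H-q_Q|\le h_k$ throughout every dyadic cube $Q$ of level $k\le J$.*

*Proof.* By (a), the set $A_x\triangle A_y$ is contained in $\{\xi:|g(x,\xi)|\le\|x-y\|\}$, so it has probability at most $K\|x-y\|$. Apply (1) and a union bound to the points $x,y\in B\cap N^{-1}\mathbb Z^n$ and the values $t\in\{1/N,\dots,1\}$. With probability at least $1-1/N$, this gives (15) and

$$\big|\,|\mathcal S(x)\setminus\mathcal S(y)|-NP(A_x\setminus A_y)\big|\le Ce(\|x-y\|) \tag{18}$$

for these points and values. The Lipschitz property extends (15) to all $x$ and $t$. Rounding a point to the grid changes at most $C\ln N$ elements of its selection, and changes its event by probability at most $K/N$. Hence (18) extends to all of $B$.

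Subtracting the two versions of (18) gives (16). Adding them and using (c) gives (17), since $Ce(r)\le\kappa Nr/2+C'\ln N$ for a suitable $C'$.

By (16) and Taylor's theorem, on a cube of side $r$ the function $H$ is within $C(Nr^s+e(r))$ of a polynomial of degree less than $s$. Interpolation reproduces such polynomials, and its operator norm depends only on $n$ and $s$. Thus $|H-q_Q|\le C(Nr_k^s+e(r_k))$. Since $Nr_k>1/2$, this is at most $h_k$ for large $N$. ∎

The next lemma converts proximity of selections into proximity of points.

**Lemma 10.** *Let $N$ be sufficiently large and let $h\ge\ln^2N$ be an integer. On $\mathcal E$, outside an event of probability at most $\delta$,*

$$\|x-y\|\le\frac{Ch^2\ln^5N}{N\delta^4}\quad\text{for all }x,y\in\mathcal X(h).$$

*Proof.* For each cube $Q$ of level $J$ that meets $X$, fix a minimizer of $f$ over $X\cap Q$. These points form a deterministic set $X'$ with at most $(2N)^n$ elements. Each $x\in\mathcal X(h)$ has a representative $x'\in X'$ with $\|x-x'\|\le1/N$ and $f(x')\le f(x)$. By (15), $H(x')\ge H(x)-C\ln N\ge M-2h$. Thus $x'$ is $2h$-optimal for the problem over $X'$. Apply Theorem 2 to that problem, for which $\Lambda\le n\ln(2N)$, and use (17). ∎

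Together with (15), this bounds the size of the critical set that is needed. If a feasible point $x$ is $h$-optimal, then every scenario whose status differs at a global minimizer is among the $Ch^2\ln^5N/\delta^4$ scenarios with the smallest values of $|g(x,\xi_i)|$.

**Lemma 11.** *On $\mathcal E$, Algorithm 1 gives a correct answer, and each cube retained at level $k$ meets $\mathcal X(2h_k)$.*

*Proof.* Since $|H-q_Q|\le h_k$, every incumbent is feasible. Let $U_k$ be the incumbent value after level $k$, and suppose that $y$ is feasible with $f(y)<U_k$. At each level $j\le k$, a listed cube containing $y$ has $f^-(Q)\le f(y)<U_j$ and is retained. By induction, some cube containing $y$ is retained at level $k$. For $k=J$, this proves correctness.

Suppose also that $H(y)\ge M+2h_k$. The level-$k$ cube containing $y$ then has $f^+(Q)\le f(y)<U_k$, which is impossible. Hence every $y\in X$ with $f(y)<U_k$ has $H(y)<M+2h_k$. In a retained cube, the point attaining $f^-(Q)$ has objective value below $U_k$ and count at least $M-2h_k$. It therefore belongs to $\mathcal X(2h_k)$. ∎

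*Proof (of Theorem 7).* Part (i) follows from Lemma 11, (15), and $r_J\le1/N$.

For (ii), apply Lemma 10 at each level, with $h=2h_k$ and failure probability $\delta/(J+1)$. The diameter of $\mathcal X(2h_k)$ is at most $Cr_k(1+Nr_k^{2s-1})\ln^{13}N/\delta^4$. There are only $r_k^{-n}$ cubes of level $k$. By Lemma 11, the number retained is therefore at most

$$C\Big(\frac{\omega_k\ln^{13}N}{\delta^4}\Big)^n,\qquad\text{where }\ \omega_k:=\min\{r_k^{-1},\,1+Nr_k^{2s-1}\}\le2N^{1/(2s)}.$$

Each retained cube generates at most $C$ subproblems and, by (15), at most $CNr_k\ln N$ evaluations. The root needs at most $CN$ evaluations. Summing over the $J+1$ levels and using $r_k\omega_k\le1$ gives both bounds. ∎

*Proof (of Corollary 8).* Let $V$ be the linear span of the supports of $\gamma_1,\dots,\gamma_m$. If $V=\{0\}$, the constraints do not involve $x$ and the claim is immediate. Otherwise, let $y(x)$ be coordinates of the orthogonal projection of $\Phi(x)$ onto $V$, scaled and translated so that $y(X)\subseteq[0,1]^{\dim V}$. The constraints become $\psi(y,\gamma)\le b$, where $\psi$ is affine in $y$ with bounded coefficients. We run Algorithm 1 on the compact set $y(X)$, with the lower semicontinuous objective $\min\{f(x):x\in X,\ y(x)=y\}$.

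After a fixed rescaling of $g$, condition (a) holds because each $b_j$ has a bounded density. Condition (b) holds for every $s$, because $u\mapsto\mathbb P[b\ge u]$ is infinitely differentiable and $\gamma$ is bounded.

For (c), condition on $\gamma$, and let $u$ and $u'$ be the values of $\psi$ at $y$ and $y'$. If $u'_j>u_j$, the box

$$\{b:\ u_j\le b_j<u'_j,\ \text{ and }u_l\le b_l\le u_l+1\text{ for }l\ne j\}$$

consists of outcomes satisfied at $y$ and violated at $y'$. The Gaussian density is bounded below on bounded sets. By symmetry, $P(A_y\triangle A_{y'})$ is therefore at least a positive constant times $\mathbb E\max_j|u_j-u'_j|$. Since $v\mapsto\mathbb E\max_j|\gamma_j^Tv|$ is a norm on $V$, condition (c) follows.

In the variable $x$, each subproblem minimizes $f$ over a compact set determined by the signs of $O(\ln N)$ polynomials of bounded degree. For fixed dimension and degree, a cylindrical algebraic decomposition adapted to $k$ polynomials can be computed in $k^{O(1)}$ operations [1]. Adding a coordinate for the value of $f$ gives an exact algebraic description of a minimizer. Each subproblem thus costs $(\ln N)^{O(1)}$ operations. Apply Theorem 7 in dimension $\dim V$, with $s$ large and $\delta=N^{-\epsilon'}$ for a small $\epsilon'$, and stop the algorithm if it exceeds the resulting budget. ∎

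### 4.3. The cost of valid convex bounds.

Algorithm 1 does not produce a deterministic proof of optimality. We now show that the usual kind of proof can be much longer than the computation.

Let $f^*$ be the optimal value of (P). A *convex certificate* is a finite family of convex sets, called leaves, that cover $X$. Each leaf $L$ carries concave functions $z_1,\dots,z_N$ with $z_i(x)\ge\mathbf 1\{\xi_i\in A_x\}$ on $L$, such that

$$\sum_iz_i(x)<M\quad\text{for all }x\in L\cap X\text{ with }f(x)<f^*.$$

This covers spatial branching with any scenario-by-scenario convex relaxation. For convex $X$ and one affine constraint per scenario, it also covers branching on the binary variables of a big-M model with $\sum_iz_i\ge M$. In that case a leaf consists of the points whose scenario statuses match the fixed variables. Cuts that couple several scenarios are not covered.

**Theorem 12.** *Let Assumption 6 hold, let $n\ge2$, let $f$ be linear and nonconstant, and put $\varrho:=(\ln N/N)^{1/3}$. For sufficiently large $N$, the following holds with probability at least $1-1/N$. If $X$ contains the ball of radius $2\varrho$ about a global minimizer of (P), then every convex certificate has at least $C^{-1}(N/\ln N)^{(n-1)/3}$ leaves.*

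*Proof.* Work on $\mathcal E$. Choose $x_0$ within $1/N$ of the minimizer with $f(x_0)<f^*$. By (15), $H(x_0)\ge M-C\ln N$. Let

$$\Sigma:=\{x:f(x)=f(x_0),\ \|x-x_0\|\le\varrho\}\subseteq X.$$

Then $H<M$ on $\Sigma$. Since $e(\varrho)\le2N\varrho^2$, Taylor's theorem and (16) give

$$H(x_0+v)+H(x_0-v)\ge2H(x_0)-CN\varrho^2\quad\text{for }\|v\|\le\varrho.$$

As $\Sigma$ is symmetric about $x_0$, it follows that $M-CN\varrho^2\le H<M$ on $\Sigma$.

Suppose that a leaf contains $u,v\in\Sigma$, and let $x$ be their midpoint. Then $z_i(x)\ge1$ for $i\in\mathcal S(x)$, and concavity gives $z_i(x)\ge1/2$ for $i\in\mathcal S(u)$. Using $2|\mathcal S(u)\setminus\mathcal S(x)|=d_N(u,x)+H(u)-H(x)$ and (17), we obtain

$$M>\sum_iz_i(x)\ge H(x)+\tfrac12|\mathcal S(u)\setminus\mathcal S(x)|\ge M-CN\varrho^2+\tfrac1{16}\kappa N\|u-v\|.$$

Each leaf therefore meets $\Sigma$ in a set of diameter at most $C\varrho^2$. Comparing $(n-1)$-dimensional volumes shows that at least $C^{-1}\varrho^{-(n-1)}$ leaves are needed. ∎

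For $n\ge5$, this lower bound has a larger exponent than the total running time in Corollary 8 with $\epsilon<1/3$.

## 5. Summary and Extensions.

A sampled chance-constrained problem may have many local minimizers. With high probability, however, those within a slack of $h$ scenarios of optimality form a single cluster, of diameter $h^2$ up to factors polynomial in $\Lambda$. This holds for every distribution and objective. In fixed dimension with smooth, nondegenerate noise, it makes exact global solution possible at a cost whose exponent is governed by the smoothness of the noise.

The results are theoretical, and we have not tested the algorithm numerically. The constant in Theorem 2 is large, and we do not claim that its powers of $\Lambda$ and $\delta$ are optimal. The theorem concerns each fixed $M$, not all $M$ simultaneously. The overhead of Algorithm 1 is exponential in $n$, and its subproblems must be solved globally. Two questions remain: whether the critical sets identified after Lemma 10 can be searched efficiently in moderate dimension, and whether cuts that couple scenarios can avoid the lower bound of Theorem 12.
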